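# Reducing the cost of the shifted points in online nonconvex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit gradient transport (IGT) obtains accurate iterates by evaluating gradients at shifted points. In an online problem, however, the shifted points are the ones actually run. We ask how good they can be, charging each query the squared norm of its true gradient. For nonconvex functions with Lipschitz gradient and Hessian, we prove that the minimax total charge over $T$ stochastic queries is $\Theta(T^{7/15})$. To our knowledge, no bound below the $\sqrt T$ of stochastic gradient was known. The reason is that the optimal cost of finding an $\varepsilon$-stationary point is the noise variance times the number of *exact* gradients needed to find one, that is, $\sigma^2\varepsilon^{-7/4}$. A restarted IGT with one coefficient changed attains this cost and keeps the $\varepsilon^{-7/2}$ sample complexity. The lower bound covers all randomized methods, even when the individual functions share their Hessian.

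## 1 Introduction

Consider the problem
$$\min_{z\in\mathbb R^d} f(z),$$
where $f$ is seen only through stochastic gradients. At step $t$, a method chooses a point $z_t$ from its random seed and the earlier answers, starting with $z_0=0$. It then receives $g(z_t,\omega_t)$ for a fresh sample $\omega_t$, which is used only once.

**Assumption 1.1.** The function $f$ is $C^2$, with $\|\nabla^2f\|\le L$, a $\rho$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$. For every $z$, we have $\mathbb E\,g(z,\omega)=\nabla f(z)$ and $\mathbb E\|g(z,\omega)-\nabla f(z)\|^2\le\sigma^2$.

We allow $\rho=0$ (quadratics) and $\rho=\infty$ (no condition on the Hessian's variation). Worst cases are taken over all dimensions and all instances satisfying the assumption.

The IGT method of Arnold et al. [1] maintains an iterate $\theta_t$ but queries the shifted point $z_t=\theta_t+t(\theta_t-\theta_{t-1})$. Their appendix reports that, in a control task, the cost incurred while learning is noisier and higher than the cost of the iterates, and attributes this to the shift. This matters whenever a query means deploying a policy or a model. It suggests a question: *how much of the benefit of transport can reach the points that are queried?* We measure this by the **cost**
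$$\mathcal C=\sum_{\text{queries }t}\|\nabla f(z_t)\|^2 .$$
This is the local regret of [9] for a fixed loss and a window of one step. A one-dimensional version goes back to Lai and Robbins [10].

Stochastic gradient (SG) has expected cost $O(\sqrt T)$ over $T$ steps [8]. With standard stepsizes this is tight for SG, even on quadratics [6]. A Lipschitz Hessian is known to improve the *output*: averaged SG [7] and normalized IGT [5] reduce the sample complexity from $\varepsilon^{-4}$ to $\varepsilon^{-7/2}$, the former up to logarithms and with extra noise assumptions. This rate is optimal for zero-respecting methods [2]. The best known guarantee, $O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$, is due to Patitucci et al. [13]. All these faster rates concern averaged or unshifted points rather than the queries.

We settle the question in three steps:

a) We give a method with the sample complexity of [13] and cost $O(L\Delta+\sigma^2\varepsilon^{-7/4})$.

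b) We show that noise turns every chain-like lower bound for exact gradients into a lower bound on the cost.

c) We deduce the minimax cost over $T$ queries, up to universal constants, in all the parameters. For fixed $0<\rho<\infty$, it grows as $T^{7/15}$.

## 2 Transport and the cost of the shifted points

### 2.1 IGT seen from its queries

Write $g_t=g(z_t,\omega_t)$. IGT sets $v_t=\frac1{t+1}\sum_{i\le t}g_i$ and $\theta_{t+1}=\theta_t-\alpha v_t$. The definition of the shift is equivalent to $\theta_t=\frac1{t+1}\sum_{i\le t}z_i$. Transport is thus the statement that, on a quadratic, the mean of the gradients is the gradient at the mean of the queries.

Since $z_t=\theta_t-\alpha tv_{t-1}$ and $z_{t+1}=\theta_t-\alpha(t+2)v_t$, we get
$$z_{t+1}=z_t-\alpha\,(g_t+v_t).\tag{1}$$
The newest noise enters $z_{t+1}$ with weight at least $\alpha$. On a quadratic with Hessian $H$ and noise covariance $\Sigma$, this gives $\mathbb E\|\nabla f(z_{t+1})\|^2\ge\alpha^2\operatorname{tr}(H\Sigma H)$. The iterates converge, but the cost is linear in $T$.

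### 2.2 Transport on nonconvex functions

Normalized IGT [5] is tuned so that its shift has length of order $T^{-1/7}$, while its iterates have average gradient norm $O(T^{-2/7})$. On $\frac L2\|z-a\|^2$, its cost is therefore $\Omega(T^{5/7})$. The table compares methods at output accuracy $\varepsilon$.

| Method | Samples | Cost |
|---|---|---|
| SG [8] | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-2})$ |
| Normalized IGT [5] | $O(\varepsilon^{-7/2})$ | $\Omega(\varepsilon^{-5/2})$ |
| Algorithm 1 | $O(\varepsilon^{-7/2})$ | $O(\varepsilon^{-7/4})$ |
| Any method (Prop. 4.2) | unrestricted | $\Omega(\varepsilon^{-7/4})$ |

Paying $\varepsilon^{-2}$ to reach accuracy $\varepsilon$ and then staying there yields the bound $\varepsilon^{-2}+T\varepsilon^2\ge2\sqrt T$. To get below $\sqrt T$, the search itself must become cheaper.

## 3 Cheap queries through accelerated transport

### 3.1 Changing one coefficient

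We keep the IGT estimator and multiply its weight in Eq. (1) by the number of gradients it contains:
$$z_{k+1}=z_k-\eta\,\big(g_k+(k+1)v_k\big).\tag{2}$$
With $p_{k+1}=-\eta(k+1)v_k$, this is Nesterov's method with momentum $1$. It has no friction, but the term $g_k$ damps the directions of high curvature [14]. We will show that this damping bounds the sum of squared gradients over all steps by $O(L\Delta)$. With minibatches of size $B$, the cost is then $O(BL\Delta)$.

Transport is what allows $B$ to be small. If it remains accurate for $K$ steps, then $v_{K-1}$ averages $KB$ samples, so $B\approx\sigma^2/(K\varepsilon^2)$ suffices. For $0<\varepsilon\le\sqrt{L\Delta}$, the right window and the resulting number of steps are
$$k_\varepsilon=\max\Big\{1,\Big(\frac{L^2}{\rho\varepsilon}\Big)^{1/4}\Big\},\qquad K_\varepsilon=\min\Big\{k_\varepsilon,\frac{\sqrt{L\Delta}}{\varepsilon}\Big\},\qquad N_\varepsilon=\frac{L\Delta}{K_\varepsilon\varepsilon^2}.$$
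In the *main regime* $\varepsilon\le\min\{L^2/\rho,(\rho\Delta^2)^{1/3}\}$, we have
$$N_\varepsilon=\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}.$$
For small $\varepsilon$, this is the optimal number of exact gradients needed to find an $\varepsilon$-stationary point [11, 16, 17].

### 3.2 Combining transport and restarts

We restart when the velocity becomes large, in the spirit of the deterministic methods of [11, 12]. The parameters are
$$\eta=\frac1{36L},\quad K=\lfloor K_\varepsilon\rfloor,\quad P=\frac{\eta K\varepsilon}2,\quad B=1+\Big\lfloor\frac{64\sigma^2}{K\varepsilon^2}\Big\rfloor,\quad S=\Big\lceil\frac{4\eta\Delta}{P^2}\Big\rceil .$$

**Algorithm 1 (Restarted accelerated transport).** Set $y=0$ and repeat the following epoch until $S$ epochs are complete.

1. Set $z_0=y$ and $p_0=0$.
2. For $k=0,1,\dots$, let $g_k$ be the mean of $B$ queries at $z_k$, and set
$$p_{k+1}=p_k-\eta g_k,\qquad z_{k+1}=z_k+p_{k+1}-\eta g_k .$$
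Stop at the first $\ell=k+1$ such that $\|p_\ell\|>P$ or $\ell=K$.
3. If $\|p_\ell\|>P$, the epoch is *interrupted*. Otherwise it is *complete*, and we store $\theta=\frac1K\sum_{k<K}z_k$.
4. Set $y=z_\ell-p_\ell/2$.

Return $\hat\theta$, drawn uniformly from the $S$ stored points.

**Proposition 3.1.** Under Assumption 1.1, for $0<\varepsilon\le\sqrt{L\Delta}$, Algorithm 1 satisfies
$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2,\qquad \mathbb E\,\mathcal C=O\big(L\Delta+\sigma^2N_\varepsilon\big).$$
Its expected number of queries is $O\big(N_\varepsilon(1+\sigma^2/(K_\varepsilon\varepsilon^2))\big)$. In the main regime, this is $O(N_\varepsilon+\sigma^2\Delta\rho^{1/2}\varepsilon^{-7/2})$.

The proof is in Appendix A. The cost counts every query of every minibatch.

## 4 The price of each new direction

A method could hope to save cost by using many cheap queries, or a few distant and informative ones. We show that neither helps. From now on, a method that stops is deemed to query its output at all later steps. These extra queries are not part of its cost.

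Following [4], call $F:\mathbb R^N\to\mathbb R$ a *zero-chain* if, for each $j\ge2$, $\partial_jF(x)=0$ whenever $x_{j-1}=\dots=x_N=0$. For $U\in\mathbb R^{d\times N}$ with orthonormal columns $u_1,\dots,u_N$, let
$$f_U(z)=F(U^\top z)+\frac L2\|z-UU^\top z\|^2 .$$
If $F$ satisfies the conditions on $f$ in Assumption 1.1, so does $f_U$.

**Proposition 4.1.** Let $N\ge2$. Let $F$ be a zero-chain with $L$-Lipschitz gradient such that $\|\nabla F(x)\|\ge4\varepsilon$ whenever $x_N=0$. Let $\tau=\inf\{t:\|\nabla f_U(z_t)\|<2\varepsilon\}$. There is a random $U$ such that every method satisfies
$$\mathbb P\Big(\sum_{t<\tau}\|\nabla f_U(z_t)\|^2\ge\frac{N\sigma^2}{512}\Big)\ge\frac34 .$$
This holds in each of two settings:

(a) The noise is additive with law $\mathcal N(0,\sigma^2I/d)$, and $d=O(2^N\log(N+\sigma/\varepsilon))$.

(b) The oracle is a suitable unbiased one of variance at most $\sigma^2$, and $d$ is polynomial in $N$ and $\sigma/\varepsilon$.

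In setting (a), the individual functions are $f_U(z)+\langle\xi,z\rangle$, so they share their Hessian, as assumed in [1]. The proof shows that a query of cost $c$ advances along the chain by at most $\log_2(1+176c/\sigma^2)$ links. Controlling overlaps with hidden vectors by a change of measure is an idea of Simchowitz et al. [15]. Setting (b) adapts the probabilistic zero-chains of [3], with a probability of revelation proportional to the cost.

Applying this to a chain of length $\Theta(N_\varepsilon)$ matches Proposition 3.1.

**Proposition 4.2.** There is a universal $c\in(0,1)$ such that the following holds for $\varepsilon\le c\sqrt{L\Delta}$. Any method that guarantees $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$ under Assumption 1.1 has worst-case expected cost $\Omega(L\Delta+\sigma^2N_\varepsilon)$, however many queries it makes.

The proofs are in Appendices B and C.

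## 5 The minimax cost over a fixed horizon

Let $R_T$ be the smallest worst-case expected cost of a method that must make exactly $T$ queries.

**Proposition 5.1.** For $\sigma>0$ and $T\ge\max\{1,\sigma^2/(L\Delta)\}$, up to universal constants,
$$R_T\asymp L\Delta+(\sigma^4L\Delta T)^{1/3}+\min\Big\{(\sigma^2L\Delta T)^{1/2},\ \big(\sigma^2\Delta L^{1/2}\rho^{1/4}\big)^{8/15}\,T^{7/15}\Big\}.$$
The lower bound holds even if the noise is additive, isotropic and Gaussian.

The proof is in Appendix D. The growth is $T^{1/2}$ for $\rho=\infty$, $T^{7/15}$ for $0<\rho<\infty$, and $T^{1/3}$ for $\rho=0$.

These results also give the trade-off between the output and the queries. Fix positive finite $L,\rho,\Delta,\sigma$. Let $\varepsilon$ be the accuracy of the output, and let $\gamma=(\mathbb E\,\mathcal C/T)^{1/2}$ measure that of the $T$ queries. Proposition 4.2 forces
$$\gamma^2\,\varepsilon^{7/4}\,T\gtrsim1 .$$
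Algorithm 1 attains this bound, with at most $T$ queries in expectation, whenever $\varepsilon\gtrsim T^{-2/7}$. Two cases stand out:

- Output and queries can converge together at rate $T^{-4/15}$, and no faster.
- If the output converges at the rate $T^{-2/7}$ of normalized IGT, the best rate for the queries is $T^{-1/4}$, which is that of SG.

## 6 Conclusion and open questions

The cost of the shifted points observed in [1] can be reduced below that of SG, down to $\sigma^2$ for each exact gradient the problem requires. Our algorithm uses the problem constants and, in Proposition 5.1, the horizon. We have not tested it empirically. We do not know whether polynomial dimension suffices for the Gaussian lower bound. We also do not know whether the same price per gradient is attainable under Lipschitz third derivatives, where the noiseless complexity drops to $\varepsilon^{-5/3}$ up to logarithms (see [17]).

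## A Proof of Prop. 3.1

A potential with a gradient–velocity cross term was used in the deterministic case in [12]. Ours also contains a Hessian term:
$$\Phi(z,p)=f(z)-\tfrac12\langle\nabla f(z),p\rangle-\tfrac14\langle\nabla^2f(z)p,p\rangle+\tfrac1{2\eta}\|p\|^2 .$$
We have $\Phi(z,0)=f(z)$. Since $f(z-p/2)\le f(z)-\frac12\langle\nabla f(z),p\rangle+\frac L8\|p\|^2$ and $\frac{3L}8\le\frac1{4\eta}$,
$$\Phi(z,p)\ge f(z-p/2)+\frac{\|p\|^2}{4\eta}.\tag{3}$$

**Lemma A.1 (One step).** Let $g$ have mean $\nabla f(z)$ and variance at most $s^2$. Set $p'=p-\eta g$ and $z'=z+p-2\eta g$. Then
$$\mathbb E\,\Phi(z',p')\le\Phi(z,p)-\frac\eta2\|\nabla f(z)\|^2+\eta s^2+12\rho\|p\|^3,$$
where the last term is read as $0$ if $p=0$.

*Proof.* Let $G=\nabla f(z)$, $H=\nabla^2f(z)$, $u=\eta g$ and $h=p-2u$. Define remainders by
$$f(z')=f(z)+\langle G,h\rangle+\tfrac12\langle Hh,h\rangle+r_0,\quad \nabla f(z')=G+Hh+r_1,\quad\nabla^2f(z')=H+r_2 .$$
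In $\Phi(z',p')-\Phi(z,p)$, the terms containing $H$ are
$$\tfrac12\langle Hh,h-p'\rangle+\tfrac14\big(\langle Hp,p\rangle-\langle Hp',p'\rangle\big)=\tfrac34\langle Hu,u\rangle .$$
Collecting the other terms gives
$$\Phi(z',p')-\Phi(z,p)=\langle G-g,p\rangle-\tfrac32\eta\langle G,g\rangle+\tfrac\eta2\|g\|^2+\tfrac34\langle Hu,u\rangle+R,$$
where $R=r_0-\frac12\langle r_1,p'\rangle-\frac14\langle r_2p',p'\rangle$.

If $\|u\|\le\|p\|$, then $\|h\|\le3\|p\|$ and $\|p'\|\le2\|p\|$. The three remainders are bounded by $\rho\|h\|^3/6$, $\rho\|h\|^2/2$ and $\rho\|h\|$, so $|R|\le12\rho\|p\|^3$.

Otherwise, $\|h\|\le3\|u\|$ and $\|p'\|\le2\|u\|$. The remainders are bounded by $L\|h\|^2$, $2L\|h\|$ and $2L$, so $|R|\le17L\|u\|^2$.

In both cases,
$$\tfrac34\langle Hu,u\rangle+R\le18L\eta^2\|g\|^2+12\rho\|p\|^3=\tfrac\eta2\|g\|^2+12\rho\|p\|^3 .$$
Take expectations and use $\mathbb E\|g\|^2\le\|G\|^2+s^2$. ∎

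Let $W=P^2/(4\eta)=\eta K^2\varepsilon^2/16$. Then $W\le\Delta$ and $S=\lceil\Delta/W\rceil$. The minibatch variance is at most $s^2:=\sigma^2/B\le K\varepsilon^2/64$. If $K\ge2$, then $K^4\rho\varepsilon\le L^2$.

**Lemma A.2 (One epoch).** Consider an epoch that starts at $y$ and ends at $y^+=z_\ell-p_\ell/2$. Conditionally on the past,
$$\mathbb E\Big[f(y^+)+W\,\mathbf 1_{\text{interrupted}}+\frac\eta2\sum_{k<\ell}\|\nabla f(z_k)\|^2\Big]\le f(y)+\frac W2 .$$

*Proof.* The length $\ell\le K$ is a stopping time, and $\|p_k\|\le P$ for $k<\ell$. Sum Lemma A.1 over $k<\ell$. The noise terms total at most $K\eta s^2\le W/4$. The cubic terms vanish if $K=1$. Otherwise they total at most
$$12K\rho P^3=24K^2\rho\varepsilon\eta^2\,W\le24L^2\eta^2\,W\le W/4 .$$
Conclude with Eq. (3), since $\|p_\ell\|^2/(4\eta)>W$ in an interrupted epoch. ∎

**Lemma A.3 (Transport).** Let $\bar\xi=\frac1K\sum_{k<\ell}(g_k-\nabla f(z_k))$. Conditionally on the past, $\mathbb E\|\bar\xi\|^2\le\varepsilon^2/64$. If the epoch is complete, then $\|\nabla f(\theta)\|\le0.51\varepsilon+\|\bar\xi\|$.

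*Proof.* Orthogonality of martingale increments gives $\mathbb E\|\bar\xi\|^2\le s^2/K\le\varepsilon^2/64$.

In a complete epoch, $\|\frac1K\sum_{k<K}g_k\|=\|p_K\|/(\eta K)\le\varepsilon/2$. This proves the second claim for $K=1$. For $K\ge2$, note that $z_k-z_0=p_k+\sum_{i=1}^kp_i$, so $\|z_k-z_0\|\le KP$ for $k<K$. Expanding $\nabla f$ around $\theta$, the linear terms cancel:
$$\Big\|\frac1K\sum_{k<K}\nabla f(z_k)-\nabla f(\theta)\Big\|\le\frac\rho{2K}\sum_{k<K}\|z_k-\theta\|^2\le\frac\rho{2K}\sum_{k<K}\|z_k-z_0\|^2\le\frac{\rho K^2P^2}2 .$$
The right-hand side equals $\rho\eta^2K^4\varepsilon^2/8\le\eta^2L^2\varepsilon/8<0.01\varepsilon$. ∎

*Proof of Prop. 3.1.* Run the algorithm for at most $m$ epochs. Let $I_m$ count the interrupted epochs, and let $\Gamma_m$ be the sum of $\|\nabla f(z_k)\|^2$ over all steps. There are at most $S+I_m$ epochs, so Lemma A.2 gives
$$W\,\mathbb EI_m+\frac\eta2\,\mathbb E\Gamma_m\le\Delta+\frac W2(S+\mathbb EI_m).$$
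Use $\Delta\le WS\le2\Delta$ and let $m\to\infty$. The limits satisfy $\mathbb EI\le3S$ and $\mathbb E\Gamma\le3WS/\eta\le216L\Delta$. In particular, the algorithm stops almost surely, after at most $4S$ epochs in expectation.

Since $K\ge K_\varepsilon/2$, the expected cost is
$$B\,\mathbb E\Gamma\le216L\Delta\Big(1+\frac{64\sigma^2}{K\varepsilon^2}\Big)=O(L\Delta+\sigma^2N_\varepsilon).$$
The expected number of queries is at most $4SKB=O(N_\varepsilon B)$. Finally, by Lemma A.3,
$$\mathbb E\|\nabla f(\hat\theta)\|^2\le2(0.51\varepsilon)^2+\frac2S\,\mathbb E\sum_{\text{all epochs}}\|\bar\xi\|^2\le0.53\varepsilon^2+\frac{\varepsilon^2}8\le\varepsilon^2 .\qquad∎$$

## B Proof of Prop. 4.1

For a point $z$, write $x=U^\top z$ and $w=z-Ux$. Then $\nabla f_U(z)=U\nabla F(x)+Lw$, and the cost of querying $z$ is
$$c=\|\nabla F(x)\|^2+L^2\|w\|^2 .$$
Let $c_t$ be the cost of $z_t$. Set $\mathcal B=N\sigma^2/512$ and $T_0=\lceil\mathcal B/(4\varepsilon^2)\rceil$.

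Since $c_0\ge16\varepsilon^2$, the claim is trivial if $\mathcal B\le4\varepsilon^2$, so we assume $\mathcal B>4\varepsilon^2$. Every query before $\tau$ costs at least $4\varepsilon^2$, so only the case $\tau<T_0$ needs attention.

### B.1 Gaussian noise

Let $d=\lceil2^{N+4}\ln(5NT_0)\rceil\ge2N$, and draw $U$ uniformly. For each $j$, define
$$h_j(z)=\sum_{i\ne j}\partial_iF(x-x_je_j)\,u_i+L(w+x_ju_j).$$
This field depends only on $(u_i)_{i\neq j}$, because $w+x_ju_j=z-\sum_{i\ne j}x_iu_i$. The difference $D_j=\nabla f_U-h_j$ equals
$$D_j(z)=(\partial_jF(x)-Lx_j)\,u_j+\sum_{i\ne j}\big(\partial_iF(x)-\partial_iF(x-x_je_j)\big)u_i .$$
Hence
$$\|D_j(z)\|^2\le2\,\partial_jF(x)^2+3L^2x_j^2 .\tag{4}$$

Let $s_j(t)=x_j^2/(x_j^2+\|w\|^2)$, evaluated at $z_t$, with $0/0=0$. Define
$$A_j(t)=2^{-N}+\frac8{\sigma^2}\sum_{r<t}\|D_j(z_r)\|^2 .$$

**Lemma B.1 (Overlap requires signal).** With probability at least $3/4$, $s_j(t)\le A_j(t)$ for all $j\le N$ and $t<T_0$.

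*Proof.* Fix $j$ and $t$. Let $\mathbb P$ be the joint law of $U$, the seed and the first $t$ answers. Let $\mathbb Q$ be their law when the oracle has mean $h_j$ instead of $\nabla f_U$.

Under $\mathbb Q$, condition on the other columns, the seed and the answers. Then $z_t$ is fixed, and $u_j$ is uniform on the unit sphere of a subspace of dimension $m=d-N+1\ge d/2$. So $s_j(t)$ is either zero or distributed as a squared coordinate of a uniform unit vector in $\mathbb R^m$. Its $k$-th moment is at most $(2k-1)!!/m^k$. Comparing with a standard normal $Y$,
$$\mathbb E_{\mathbb Q}\,e^{ds_j(t)/8}\le\mathbb E\,e^{Y^2/4}=\sqrt2 .$$

Let $\xi_r=g_r-\nabla f_U(z_r)$ and $V=\sum_{r<t}\|D_j(z_r)\|^2$. The likelihood ratio is $\Lambda=d\mathbb P/d\mathbb Q=Z\,e^{dV/\sigma^2}$, where
$$Z=\exp\Big(\frac d{\sigma^2}\sum_{r<t}\langle\xi_r,D_j(z_r)\rangle-\frac{dV}{2\sigma^2}\Big).$$
Successive Gaussian integrations give $\mathbb E_{\mathbb P}Z=1$. By Cauchy–Schwarz,
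$$\mathbb E_{\mathbb P}\exp\Big(\frac d{16}\Big(s_j(t)-\frac{8V}{\sigma^2}\Big)\Big)=\mathbb E_{\mathbb P}\Big[\big(e^{ds_j(t)/8}/\Lambda\big)^{1/2}Z^{1/2}\Big]\le2^{1/4}.$$
Markov's inequality gives $\mathbb P(s_j(t)>A_j(t))\le2^{1/4}e^{-d2^{-N}/16}\le1/(4NT_0)$. A union bound concludes. ∎

**Lemma B.2 (Speed of the front).** Let $\varphi_t=1+\sum_{r<t}\log_2(1+176c_r/\sigma^2)$. On the event of Lemma B.1, for all $t<T_0$ and $j>\varphi_t$,
$$A_j(t)\le2^{\varphi_t-j-1},\qquad L^2\langle u_j,z_t\rangle^2\le2^{\varphi_t-j}c_t .$$

*Proof.* The first bound implies the second. Indeed, it gives $s_j(t)\le1/2$, so $x_j^2\le2s_j(t)\|w\|^2$ at $z_t$, and $L^2\|w\|^2\le c_t$.

The first bound holds at $t=0$. Assume both hold at $t$, write $\varphi=\varphi_t$, and let $j>\varphi$. We bound $\partial_jF$ at $x=U^\top z_t$.

- If $j\le\varphi+1$, then $\partial_jF(x)^2\le c_t\le2\cdot2^{\varphi-j}c_t$.
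- If $j>\varphi+1$, compare $x$ with the vector obtained by zeroing its coordinates $j-1,\dots,N$. The zero-chain property gives $\partial_jF(x)^2\le L^2\sum_{i\ge j-1}x_i^2\le4\cdot2^{\varphi-j}c_t$.

By Eq. (4), $\|D_j(z_t)\|^2\le11\cdot2^{\varphi-j}c_t$. Therefore
$$A_j(t+1)\le2^{\varphi-j-1}(1+176c_t/\sigma^2)=2^{\varphi_{t+1}-j-1}.$$
Since $\varphi_{t+1}\ge\varphi_t$, this completes the induction. ∎

Work on the event of Lemma B.1 and suppose $\tau<T_0$. If $\varphi_\tau<N$, then $L|x_N|\le\sqrt{c_\tau}$ at $z_\tau$, so
$$\sqrt{c_\tau}\ge\|\nabla F(x)\|\ge4\varepsilon-L|x_N|\ge4\varepsilon-\sqrt{c_\tau}.$$
This contradicts the definition of $\tau$. Hence $\varphi_\tau\ge N$, and
$$\sum_{t<\tau}c_t\ge\frac{\ln2}{176}(N-1)\sigma^2\ge\mathcal B .$$
This proves (a). ∎

### B.2 Polynomial dimension

Let $\delta=\varepsilon/(LN)$, $J=N+\lceil N^2\mathcal B/\varepsilon^2\rceil$, $m=16JT_0$ and $d=Nm$. Split the coordinates into $N$ groups of size $m$. Draw the $u_i$ independently, with $u_i$ uniform among the basis vectors of group $i$.

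Call a query *sparse* if at most $J$ of its coordinates exceed $\delta$ in absolute value. Any other query costs at least $L^2(J-N)\delta^2\ge\mathcal B$.

**The oracle.** Let $\Psi(x)=\nabla F(x)-Lx$. It is $2L$-Lipschitz, and $\nabla f_U(z)=Lz+U\Psi(x)$. Given $z$, let $k$ be the largest index with $|x_k|>\delta$, or $0$ if there is none. Let $\hat x$ keep the first $k$ coordinates of $x$ and zero the rest. Then $\|x-\hat x\|\le\sqrt N\delta$, and $\Psi(\hat x)$ is supported on the first $k+1$ coordinates.

Put $a=\partial_{k+1}F(\hat x)$, with $a=0$ if $k=N$. Draw independent Bernoulli variables $b,b'$ with means
$$q=\frac{a^2}{a^2+\sigma^2/2},\qquad q'=\frac{8L^2N\delta^2}{\sigma^2}=\frac{\varepsilon^2}{64\mathcal B}.$$
The oracle returns
$$g=Lz+\sum_{i\le k}\Psi_i(\hat x)u_i+\frac bq\,a\,u_{k+1}+\frac{b'}{q'}\,U\big(\Psi(x)-\Psi(\hat x)\big),$$
omitting the third term if $a=0$. It is unbiased, and each random term has variance at most $\sigma^2/2$. For $t<\tau$, we have $|a|\le\sqrt{c_t}+\varepsilon\le1.5\sqrt{c_t}$, so
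$$q_t\le4.5\,c_t/\sigma^2.\tag{5}$$

**An auxiliary run.** Use the same $U$, seed and uniform variables behind the coins, and keep a counter with $n_0=0$. In this run, $k$ is computed among the indices $i\le n_t$ only, and the last term of $g$ is dropped. Set $n_{t+1}=\max\{n_t,k+1\}$ if $b_t=1$, and $n_{t+1}=n_t$ otherwise.

The first $t$ answers and the counter then depend on $U$ only through $u_1,\dots,u_{n_t}$. Given this history, the remaining columns are still uniform. Consider three events for this run.

1. Some $b'_t=1$ with $t<T_0$. Its probability is at most $T_0q'\le1/16$.
2. Some sparse query $z_t$ with $t<T_0$ has $|\langle u_i,z_t\rangle|>\delta$ for an $i>n_t$. Its probability is at most $T_0J/m=1/16$.
3. At least $N$ steps $t$ satisfy both $b_t=1$ and $\sum_{r\le t}q_r\le N/16$. The expected number of such steps is at most $N/16$, so the probability is at most $1/16$.

Suppose none of these occurs, and that $\sum_{t<\tau}c_t<\mathcal B$ in the real run. Then $\tau<T_0$, and $z_0,\dots,z_\tau$ are sparse. By induction, the two runs agree up to the query $z_\tau$.

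Eq. (5) gives $\sum_{t<\tau}q_t\le N/16$, so $n_\tau<N$. Hence $|\langle u_N,z_\tau\rangle|\le\delta$, and $\sqrt{c_\tau}\ge4\varepsilon-L\delta>2\varepsilon$. This is a contradiction, which proves (b). ∎

## C Proof of Prop. 4.2

The first chain of length $\varepsilon^{-7/4}$ is due to Zhou [17]. Zhang et al. [16] couple blocks through bounded positive gates. We give a short construction of the same type, which also covers $\rho=0$.

**Lemma C.1.** There is a universal $C_0\ge1$ such that, for all integers $M,K\ge1$, some smooth zero-chain $F$ on $\mathbb R^{MK}$ has the following properties.

(i) $F(0)-\inf F\le7M$ and $\|\nabla^2F\|\le C_0K^2$.

(ii) $\nabla^2F$ is $C_0$-Lipschitz, and it is constant if $M=1$.

(iii) $\|\nabla F(x)\|\ge1/7$ whenever the last coordinate of $x$ is zero.

*Proof.* Order the coordinates $x_{j,i}$, with $j\le M$ and $i\le K$, lexicographically. Set $y_{j,i}=x_{j,i}$ for $i\in\{1,K\}$, and $y_{j,i}=\sqrt K\,x_{j,i}$ otherwise. Write $a_j=y_{j,1}$ and $b_j=y_{j,K}$.

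Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Let $\chi(t)=\pi+2\arctan t$. Define
$$F(x)=\sum_{j=1}^M\Big[\frac K2\sum_{i=1}^{K-1}(y_{j,i}-y_{j,i+1})^2+\frac{a_j^2}2\Big]-a_1-\sum_{j=2}^M\psi(b_{j-1})\chi(a_j).$$
Only neighbouring coordinates interact, and $\psi(0)=\psi'(0)=0$, so $F$ is a zero-chain. We have $F(0)=0$ and $F\ge-\frac12-2\pi(M-1)\ge-7M$.

The quadratic part has Hessian norm at most $4K^2+1$. The coupling terms with $j$ even act on disjoint pairs of unscaled coordinates, as do those with $j$ odd. Each has bounded second and third derivatives. This proves (i) and (ii).

For (iii), let $j$ be the first index with $b_j<1/2$, which exists since $b_M=0$. Let $\delta_i=\partial F/\partial y_{j,i}$ and $D=\sum_i|\delta_i|$. Cauchy–Schwarz gives $D\le\sqrt3\,\|\nabla F(x)\|$.

Put $\lambda=\psi'(b_j)\chi(a_{j+1})\ge0$, with $\lambda=0$ if $j=M$. Put $\beta=\chi'(a_j)$, with $\beta=1$ if $j=1$. Since $\psi(b_{j-1})=1$ when $j>1$, telescoping gives
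$$\sum_{l>i}\delta_l=K(y_{j,i+1}-y_{j,i})-\lambda\quad(1\le i<K),\qquad\sum_l\delta_l=a_j-\beta-\lambda .$$
The first identity yields $a_j-b_j\le D$, and the second yields $\beta-a_j\le D$.

If $D<1/4$, then $a_j<3/4$ and $\beta-a_j<1/4$. This is impossible, because $\beta\ge1$ when $|a_j|\le1$ and $\beta\ge0$ always. Thus $\|\nabla F(x)\|\ge1/(4\sqrt3)>1/7$. ∎

**Lemma C.2.** There is a universal $c\in(0,1)$ such that, for $\varepsilon\le c\sqrt{L\Delta}$, some $\tilde F$ satisfies both the hypotheses of Prop. 4.1 and the conditions on $f$ in Assumption 1.1, with $N\asymp N_\varepsilon$.

*Proof.* Let $\tilde F(x)=28\varepsilon r\,F(x/r)$ with $r=28C_0K^2\varepsilon/L$. Its gradient has norm at least $4\varepsilon$ when the last coordinate vanishes. Its Hessian is bounded by $L$ and is $L^2/(K^4\varepsilon)$-Lipschitz. Its initial gap is at most $\Delta MK^2/Q^2$, where
$$Q=\frac1\varepsilon\sqrt{\frac{L\Delta}{5488\,C_0}} .$$
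Choose $c$ so that $Q\ge4$. It suffices to have $MK^2\le Q^2$, together with either $K\ge k_\varepsilon$ or $M=1$.

If $2k_\varepsilon\le Q$, take $K=\lceil k_\varepsilon\rceil$ and $M=\lfloor Q^2/K^2\rfloor$. Otherwise take $K=\lfloor Q\rfloor$ and $M=1$. In both cases,
$$\max\Big\{\frac Q2,\frac{Q^2}{4k_\varepsilon}\Big\}\le MK\le\max\Big\{Q,\frac{Q^2}{k_\varepsilon}\Big\}.$$
So $N=MK$ is at least $2$ and is of order $N_\varepsilon$. ∎

*Proof of Prop. 4.2.* Apply Prop. 4.1 to $\tilde F$. By Markov's inequality, $\|\nabla f_U(\hat\theta)\|<2\varepsilon$ with probability at least $3/4$. On that event, all of $z_0,\dots,z_{\tau-1}$ are queries made before the method stops. So the cost is at least $N\sigma^2/512$ with probability at least $1/2$, and some $U$ has expected cost $\Omega(\sigma^2N_\varepsilon)$.

On $\frac L2\|z-a\|^2$ with $L\|a\|^2=2\Delta$, the first query alone costs $2L\Delta$. The larger of the two bounds is at least half their sum. ∎

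## D Proof of Prop. 5.1

On $(0,\sqrt{L\Delta}]$, the function
$$N_\varepsilon=\max\Big\{\frac{\sqrt{L\Delta}}\varepsilon,\ \min\Big\{\frac{L\Delta}{\varepsilon^2},\ \frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}\Big\}\Big\}$$
decreases continuously from $\infty$ to $1$. Since $TL\Delta\ge\sigma^2$, there is a unique $\varepsilon_*$ in this interval with $T\varepsilon_*^2=\sigma^2N_{\varepsilon_*}$. Solving the equation for each of the three terms gives
$$T\varepsilon_*^2=\max\Big\{(\sigma^4L\Delta T)^{1/3},\ \min\big\{(\sigma^2L\Delta T)^{1/2},\ (\sigma^2\Delta L^{1/2}\rho^{1/4})^{8/15}T^{7/15}\big\}\Big\}.$$
It remains to show that $R_T\asymp L\Delta+T\varepsilon_*^2$.

*Upper bound.* Run Algorithm 1 with accuracy $\varepsilon_*$, then query $\hat\theta$ repeatedly. Whether or not the algorithm finishes in time, the first $T$ queries cost at most $\mathcal C+T\|\nabla f(\hat\theta)\|^2$, where $\mathcal C$ is the cost of the full run. By Prop. 3.1, the expectation of this quantity is $O(L\Delta+T\varepsilon_*^2)$.

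*Lower bound.* Apply Lemma C.2 and Prop. 4.1 with $\varepsilon=c\,\varepsilon_*$. If $\tau\ge T$, the cost is at least $4T\varepsilon^2$. If $\tau<T$, it is at least $\sum_{t<\tau}c_t$. With probability at least $3/4$, the cost is therefore at least
$$\min\{4c^2T\varepsilon_*^2,\ N\sigma^2/512\}=\Omega(T\varepsilon_*^2),$$
because $N\asymp N_\varepsilon\ge N_{\varepsilon_*}$. The quadratic at the end of Appendix C supplies the term $L\Delta$. ∎
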